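# Coded Storage and the Communication Cost of Symmetric Tensor Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor of order $\omega$ and dimension $n$ has $N\approx n^\omega/\omega!$ distinct entries. Storing only these is known to increase the communication of standard parallel contraction algorithms by a polynomial factor. We show that a small amount of coded redundancy removes much or all of this penalty. We consider a real symmetric tensor of fixed order $\omega=s+v$, encoded in advance at no charge, and contract it with a symmetric tensor of order $v$, where $s,v\ge1$. Let $M=\max(s,v)$ and $\mu=\min(s,v)$. For fixed $\varepsilon\in(0,1)$, large $n$, and $p\le n^{\omega-\varepsilon}$ processors, we give a bilinear algorithm that stores $(1+\varepsilon)N$ words, computes $(1+\varepsilon)N$ products, and communicates $O(n^{\varepsilon}(n^M/p+n^{\omega/2}/\sqrt p))$ words per processor. We also prove lower bounds for all algorithms with smooth operations, a fixed communication pattern, and an even distribution of the two smaller tensors. For $s\ne v$ and $p=n^\beta$ with $0<\beta<1$, these bounds determine the optimal communication exponent at every storage ratio other than $\mu+1$. The exponent takes three values, with jumps at the ratios $1$ and $\mu+1$. The main tool is a code that simulates several layouts of a tensor in little more than the space of one. Its constants are very large.

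## 1. Introduction

Symmetry reduces both the memory and the arithmetic needed for a tensor contraction. *Packed storage* keeps only the $N$ distinct entries of a symmetric tensor, and the *symmetry preserving algorithm* [2] contracts it using about $N$ products.

Solomonik, Demmel, and Hoefler [1] showed that these savings have a price on a parallel machine. Let a symmetric tensor $\mathcal A$ of order $\omega=s+v$ be contracted over $v$ modes with a symmetric tensor $\mathcal B$ of order $v$. With packed storage, the direct algorithm and the symmetry preserving algorithm both make some processor communicate $\Omega(n^M/p^{M/\omega})$ words. If $\mathcal A$ is unpacked into a matrix, which takes about $\binom\omega sN$ words, then $O(\min(n^\mu,n^{\omega/2}/\sqrt p))$ words suffice. For $s\neq v$ the gap is polynomial.

This raises the question of how much memory and arithmetic must be given up to avoid the penalty, when any algorithm is allowed. Later work extended the lower bounds of [1] to nested bilinear algorithms [3], and found sharp constants for symmetric matrix kernels [4] and for an order-three kernel with one copy of the data [5]. Those bounds concern prescribed sets of products. They do not address other algorithms or other representations of $\mathcal A$.

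We allow $\mathcal A$ to be encoded once, before $\mathcal B$ is known, as is natural when one tensor is applied to many operands. We call $\rho$ the *storage ratio* if the encoding has $\rho N$ words. Our contributions, in the model of Section 3, are the following.

- **Almost minimal storage and arithmetic are compatible with low communication.** For $p\le n^{\omega-\varepsilon}$, $(1+\varepsilon)N$ stored words and $(1+\varepsilon)N$ products suffice to communicate $O(n^\varepsilon(n^M/p+n^{\omega/2}/\sqrt p))$ words per processor (Theorem 5.3). When $p\to\infty$ and $p\ge n^{M-\mu}$, this is within $O(n^\varepsilon)$ of the best cost with unlimited storage.
- **The remaining term has a sharp threshold.** For large $p=o(n)$, the cost $\Omega(n^M/p)$ is unavoidable at every fixed ratio below $\mu+1$, and $O(n^\mu)$ is attainable at every fixed ratio above it (Theorems 6.3 and 5.5). The same threshold holds for the number of products. For $s\ne v$, this is a trade-off between arithmetic and communication over all bilinear algorithms.
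- **Several layouts fit in the space of one.** We construct a code that simulates a second layout of a tensor with arbitrarily small extra storage (Theorem 4.2). For example, a matrix can be stored in $(1+\varepsilon)n^2$ words so that every row and every column is read from $O(n^\varepsilon)$ pieces of at most $n$ words.

Table 1 summarizes the optimal costs. For $(s,v)=(2,1)$ and $p=n$, any fixed positive fraction of extra storage lowers the cost from $n^{4/3}$ to $n^{1+o(1)}$.

**Table 1.** Optimal words per processor, up to constant factors, for $p=\lceil n^\beta\rceil$ with fixed $\beta>0$ and fixed $\rho$ (Theorem 6.5).

| storage ratio | $s\ne v$, $\beta<1$ | $M-\mu\le\beta<\omega$ | $(s,v)=(2,1)$, $\beta<1$ |
|---|---|---|---|
| $\rho=1$ | $n^M/p^{M/\omega}$ | $n^M/p^{M/\omega}$ | $n^2/p^{2/3}$ |
| $1<\rho<\mu+1$ | $n^{M+o(1)}/p$ | $n^{\omega/2+o(1)}/\sqrt p$ | $n^{2+o(1)}/p$ |
| $\rho>\mu+1$ | $n^\mu$ | $n^{\omega/2+o(1)}/\sqrt p$ | $n$ |

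Several ingredients come from earlier work. Interpolating parity on the middle layers of the cube is a standard device [7], which Alman and Williams [8] used to show that Walsh–Hadamard matrices are not rigid. Our new step is an iteration that also makes the error of this approximation decodable in low degree. Giving each stored array its own digit of the index, as in Theorem 5.4, is familiar from repair-efficient storage codes [9].

Sharing a small correction among many arrays also appears in recent demonstrations that coding can beat routing [10, 11] and, as we recall it, in OpenAI's 2026 algorithm for integer multiplication. That idea prompted the static construction given here. Our product counts use aggregation [2, 13], and Lemma 5.2 is a multi-direction version of a result of Brockett and Dobkin [12]. The lower bounds use differentiation in the manner of Abelson [14], together with volumetric inequalities as in [1].

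## 2. Tensor Notation

The orders $s,v\ge1$ are fixed and all data are real. We write $[n]=\{1,\dots,n\}$, $N_d=\binom{n+d-1}{d}$, and $N=N_\omega$. The contraction is
$$c_{\boldsymbol j}=\sum_{\boldsymbol k\in[n]^v}a_{\boldsymbol j\boldsymbol k}\,b_{\boldsymbol k},\qquad \boldsymbol j\in[n]^s .$$
Up to a constant factor, this is the case $t=0$ of [1]. Distinct entries are indexed by multisets. After rescaling each entry of $\mathcal B$ by its number of orderings, the contraction becomes
$$c_S=\sum_{|U|=v}a_{S+U}\,b_U,\qquad |S|=s. \tag{2.1}$$
The *large side* is whichever of $\mathcal B$ and $\mathcal C$ has order $M$, taking $\mathcal C$ if $s=v$. The other is the *small side*.

**Definition 2.1.** Let $y$ be an array, not necessarily symmetric, whose set of modes is $\Gamma$. A *contraction of $y$ in direction* $S\subseteq\Gamma$ computes
$$c(g_S)=\sum_{g_{\Gamma\setminus S}}y(g)\,b(g_{\Gamma\setminus S})$$
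for some operand $b$.

**Definition 2.2.** A *layout* is a set $J\subseteq\Gamma$. It cuts $y$ into *pieces*, one for each value of $g_J$. The modes outside $J$ are *free*.

For a permutation $\pi$ of modes of equal size, $\pi y$ is the array obtained by moving mode $d$ to position $\pi(d)$. If $y$ is stored in layout $J$, then the same pieces store $\pi y$ in layout $\pi(J)$. A contraction of $\pi y$ in direction $S$ is a contraction of $y$ in direction $\pi^{-1}(S)$.

Cutting $[n]$ into $L$ intervals cuts $\mathcal A$ into $L^\omega$ *blocks*. A block is *sorted* if its intervals are in nondecreasing order. There are $(1+O(1/L))L^\omega/\omega!$ sorted blocks, and every block is a permutation of a sorted one. The full contraction therefore splits into $L^\omega$ *block contractions*. Each contracts a sorted block in a direction consisting of $s$ of its modes, and each sorted block occurs at most $\omega!$ times.

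## 3. Model of Execution and Costs

We use $p$ processors on a fully connected network.

**Definition 3.1.** In a *schedule*, processor $j$ initially stores $z_j$ words, each a function of $\mathcal A$. Every entry of $\mathcal B$ starts on one processor, and every entry of $\mathcal C$ must end on one processor. A processor *owns* at most $\lceil N_v/p\rceil$ entries of $\mathcal B$ and at most $\lceil N_s/p\rceil$ entries of $\mathcal C$.

The schedule is a fixed finite sequence of steps. Each step sends one word, or applies a function to words held by one processor. On some nonempty open set of inputs, all these functions must be twice continuously differentiable and the result must be correct. The *cost* $W$ is the largest number of words sent and received by one processor.

Recomputation, division, and nonlinear encodings are allowed. The encoding is not charged, and temporary workspace does not count as storage.

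A schedule is *bilinear* if its stored words are linear forms in $\mathcal A$, and each local step is either a linear combination or a *product* of a linear form in $\mathcal A$ with a linear form in $\mathcal B$.

**Definition 3.2.** A schedule is *$\rho$-limited* if $\sum_jz_j\le\rho N$, or if it is bilinear and computes at most $\rho N$ products. It is *$\rho$-efficient* if it is bilinear and each processor stores at most $\rho N/p$ words and computes at most $\rho N/p$ products.

Our schedules never send data that depends only on $\mathcal A$. Each entry of $\mathcal B$ is passed from its owner along a path through the processors that use it. Each entry of $\mathcal C$ is accumulated along a path that ends at its owner. If every processor uses or contributes to at most $R$ entries of $\mathcal B$ and $\mathcal C$, then for any assignment of owners
$$W\le 2R+\lceil N_s/p\rceil+\lceil N_v/p\rceil. \tag{3.1}$$

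## 4. Codes for Tensor Layouts

Different contractions of the same block favor different layouts. Unpacked storage provides these by keeping several copies. In this section we provide them by coding.

### 4.1. A Low-Degree Representation of Parity

Every real function on $\{\pm1\}^h$ is a unique multilinear polynomial. The degree of a matrix-valued function is the largest degree of an entry. Let $\chi(\xi)=\xi_1\cdots\xi_h$.

**Lemma 4.1.** For every $\delta\in(0,1)$ there are integers $h\ge1$, $w\ge2$, and $w'\le\delta w$, and matrix-valued functions $P,Q,E$ on $\{\pm1\}^h$ of sizes $w\times w$, $w\times w'$, and $w'\times w$, such that
$$\chi\, I=P+QE,\qquad \deg P\le\delta h,\qquad \deg Q\le\delta h. \tag{4.1}$$

*Proof.* Call a triple satisfying $\chi I=P+QE$ a *code*. Its *excess* is $w'/w$, and its *relative degree* is $\max(\deg P,\deg Q)/h$. Put
$$\eta=\delta^2/8,\qquad k=\lceil 4\delta^{-2}\ln(32/\delta^2)\rceil,\qquad \ell=\lceil\eta k\rceil .$$
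We turn a code of excess at most $\eta$ and relative degree at most $d$ into one of excess at most $\eta$ and relative degree at most $\max(\delta,(1-\eta)d)$. Starting from $h=w=1$, $w'=0$, $P=\xi_1$, finitely many rounds then prove the lemma.

The new code has $kh$ variables, split into groups $\xi^{(1)},\dots,\xi^{(k)}$ of size $h$. Let $u_i=\chi(\xi^{(i)})$, so that the parity of all the variables is $\chi(u)$.

*Step 1: decode every function of $u$ in reduced degree.* For $i\le\ell$, set
$$G_i=\begin{pmatrix}1\\u_i\end{pmatrix},\qquad D_i^0=(1\ \ 0),\qquad D_i^1=(0\ \ 1).$$
For $i>\ell$, set
$$G_i=\begin{pmatrix}I\\E(\xi^{(i)})\end{pmatrix},\qquad D_i^0=(I\ \ 0),\qquad D_i^1=\big(P(\xi^{(i)})\ \ Q(\xi^{(i)})\big).$$
In both cases $D_i^0G_i=I$ and $D_i^1G_i=u_iI$. The matrix $G=G_1\otimes\dots\otimes G_k$ has $m_0=w^{k-\ell}$ columns. Its number of rows is at most
$$2^\ell(1+\eta)^km_0\le2e^{\delta^2k/4}m_0 .$$

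For $e\in\{0,1\}^k$, the matrix $D^e=\bigotimes_iD_i^{e_i}$ satisfies $D^eG=(\prod_iu_i^{e_i})I_{m_0}$. Its first $\ell$ factors are constant, so its degree is at most $(k-\ell)dh\le(1-\eta)d\,kh$. Taking linear combinations gives, for every function $\phi(u)$, a matrix $D_\phi$ with the same degree bound and with $D_\phi G=\phi(u)I_{m_0}$.

Now let $U(u)$ be a matrix-valued function with $b$ columns. The block matrix $D_U=(D_{U_{ij}})$ has the same degree bound and satisfies
$$D_U\,(I_b\otimes G)=U\otimes I_{m_0}. \tag{4.2}$$

*Step 2: approximate parity with an error of small rank.* Interpolate $(-1)^j$ at the integers $j$ with $|j-k/2|\le\delta k/2$, and substitute $j=(k-\sum_i u_i)/2$. This gives a polynomial $g(u)$ of degree at most $\delta k$. By Hoeffding's inequality, $g$ differs from $\chi$ at $b\le2e^{-\delta^2k/2}2^k$ points.

Let $P_0(u)$ be the diagonal matrix indexed by $a\in\{\pm1\}^k$ with entries $\chi(a)\,g(a_1u_1,\dots,a_ku_k)$. For every $u$, the diagonal matrix $\chi(u)I-P_0(u)$ has exactly $b$ nonzero entries. It therefore factors, point by point, as $U(u)V(u)$, where $U$ has $b$ columns.

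*Step 3: combine the two.* Define
$$P'=P_0\otimes I_{m_0},\qquad Q'=D_U,\qquad E'=(I_b\otimes G)(V\otimes I_{m_0}).$$
By (4.2), $Q'E'=UV\otimes I_{m_0}$, so $P'+Q'E'=\chi I$, with $I$ of size $2^km_0\ge2$. Each $u_i$ has degree $h$, so $\deg P'\le\delta\,kh$. Step 1 gives $\deg Q'\le(1-\eta)d\,kh$. The excess is at most
$$\frac{b\cdot2e^{\delta^2k/4}m_0}{2^km_0}\le4e^{-\delta^2k/4}\le\eta. \qquad\square$$

Step 1 lowers the degree at an exponential cost in redundancy. This is affordable because it is applied only to the error of Step 2, whose relative rank is exponentially smaller still. The degree of $E$ is unrestricted, since $E$ is used only for encoding.

### 4.2. Simulating a Second Layout

We now substitute permutations of modes for the variables in (4.1).

**Theorem 4.2.** Fix $\delta\in(0,1)$ and take $h,w,w'$ from Lemma 4.1. Let $x_1,\dots,x_w$ be arrays indexed by $[q]^\Gamma$, and let $J_0,J\subseteq\Gamma$ have equal size. There are *check arrays* $z_1,\dots,z_{w'}$ of the same shape, linear in $x_1,\dots,x_w$, with the following property. Each $x_a$ is a fixed linear combination of arrays $\pi y$, where $y$ is one of the $w+w'$ arrays and $\pi$ ranges over at most $2^h$ permutations, each satisfying
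$$|\pi(J_0)\setminus J|\le\delta(|J|+h).$$

*Proof.* Pair the modes of $J_0\setminus J$ with those of $J\setminus J_0$. Divide the pairs into $h$ groups, possibly empty, of size at most $|J|/h+1$. Let $\tau_i$ exchange the two modes of every pair in group $i$, and let $\tau_T=\prod_{i\in T}\tau_i$.

The $\tau_i$ act on arrays as commuting linear involutions. Functions on $\{\pm1\}^h$ form the ring $\mathbb R[\xi]/(\xi_i^2-1)$, so the substitution $\xi_i\mapsto\tau_i$ preserves (4.1). With $x=(x_1,\dots,x_w)$ and $z=E(\tau)x$, we obtain $\tau_{[h]}x=P(\tau)x+Q(\tau)z$. Hence
$$x=\tau_{[h]}P(\tau)\,x+\tau_{[h]}Q(\tau)\,z .$$
Only permutations $\pi=\tau_{[h]\setminus T}$ with $|T|\le\delta h$ occur. For such a $\pi$, the set $\pi(J_0)\setminus J$ has one mode for each pair in the groups indexed by $T$. Its size is at most $\delta h(|J|/h+1)$. $\square$

Thus, if all the arrays are stored in layout $J_0$, each $x_a$ is a combination of arrays whose layouts are close to $J$. The $x_a$ themselves are stored unchanged. Each further target layout therefore costs only another $w'$ check arrays.

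**Corollary 4.3.** For fixed $\varepsilon\in(0,1)$ and large $n$, an $n\times n$ matrix has a linear encoding of total size at most $(1+\varepsilon)n^2$, in pieces of at most $n$ words, such that every row and every column can be computed from $O(n^\varepsilon)$ pieces.

*Proof.* Take $\delta=\varepsilon/2$ and $q=\lceil(n/w)^{1/h}\rceil$. Pad the matrix to dimension $wq^h=(1+o(1))n$, cut it into $w^2$ square blocks, and write each row and column index of a block as $h$ digits in $[q]$. Apply Theorem 4.2 to groups of $w$ blocks, with $J_0$ the row digits and $J$ the column digits. A row of a block is one piece. A column of a block meets at most $q^{2\delta h}=O(n^\varepsilon)$ pieces of each array $\pi y$ in its representation. $\square$

This is impossible if pieces must consist of copies of entries, as in the indexability model [6]. With at most $(2-\varepsilon)n^2$ words, at least $\varepsilon n^2$ entries are stored only once. A piece containing $r\le n$ of these is needed by at least $2\sqrt r\ge2r/\sqrt n$ rows and columns. Some row or column therefore needs $\varepsilon\sqrt n$ pieces.

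## 5. Bilinear Algorithms for Symmetric Tensor Contractions

### 5.1. Sharing Products Between Contractions

Decoding turns one contraction into many, so we first show that contractions of the same array can share their products. The first lemma is the mechanism behind the symmetry preserving algorithm [2].

**Lemma 5.1.** Let $y$ have $Z$ entries and all modes of size at least $q$. If none of the directions $S_1,\dots,S_D$ is contained in another, then contractions of $y$ in these directions can be computed together with $(1+D^2/q)Z$ products.

*Proof.* Form the $Z$ products $y(g)\sum_ib_i(g_{\Gamma\setminus S_i})$. Summing them over the modes outside $S_j$ gives contraction $j$ plus one unwanted term for each $i\ne j$. Choose a mode $d\in S_i\setminus S_j$. In the unwanted term, mode $d$ is summed over and $b_i$ does not depend on it. Summing $y$ over mode $d$ first, we compute this term with at most $Z/q$ products and subtract it. $\square$

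The next lemma allows nested and repeated directions.

**Lemma 5.2.** Fix $D,r\ge1$ and $\lambda\in(0,1/2]$, and let $f$ be large enough in terms of these. Let $y_1,\dots,y_r$ be arrays indexed by $[q]^f$, and let $S_1,\dots,S_D$ be directions with $\lambda f\le|S_i|\le(1-\lambda)f$. The $rD$ contractions of each $y_a$ in each direction $S_i$, with arbitrary operands, can be computed with $(r+D)(1+(rD)^2/q)\,q^f$ products.

*Proof.* Choose independent uniform permutations $\pi_{a,i}$ of the modes, and form $\hat y_i=\sum_a\pi_{a,i}y_a$. Then
$$y_a=\pi_{a,i}^{-1}\hat y_i-\sum_{a'\ne a}\pi_{a,i}^{-1}\pi_{a',i}\,y_{a'} .$$
So contraction $(a,i)$ is a signed sum of a contraction of $\hat y_i$ in direction $\pi_{a,i}(S_i)$ and of contractions of the $y_{a'}$, $a'\ne a$, in directions $\pi_{a',i}^{-1}\pi_{a,i}(S_i)$.

Consider two directions that arise on the same array from distinct pairs $(a,i)$ and $(a'',i'')$. Condition on all permutations except $\pi_{a,i}$. The second direction is then fixed, and the first is a uniformly random set of size $|S_i|$. The first is contained in the second with probability at most $(1-\lambda)^{\lambda f}$. For large $f$, a union bound gives permutations for which no containment occurs. Apply Lemma 5.1 to each of the $r+D$ arrays. $\square$

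### 5.2. An Algorithm with Almost Minimal Storage and Rank

We now prove the main upper bound.

**Theorem 5.3.** Fix $\varepsilon\in(0,1)$. For all large $n$, all $1\le p\le n^{\omega-\varepsilon}$, and every assignment of owners allowed by Definition 3.1, there is a $(1+\varepsilon)$-efficient schedule with
$$W=O(n^\varepsilon W_0),\qquad W_0=\frac{n^M}p+\frac{n^{\omega/2}}{\sqrt p}.$$
The implied constant depends only on $s$, $v$, and $\varepsilon$.

*Proof.* Let $D_0=\binom\omega s$ and $\delta=\varepsilon/(20\omega D_0)$, and take $h,w,w'$ from Lemma 4.1. Put
$$D=\omega!\,w\,2^h,\qquad r=\lceil4D/\varepsilon\rceil,\qquad \lambda=\frac{\varepsilon}{10\omega}.$$
Choose a large constant $L$. Choose a constant $m\ge\max(h,10/\varepsilon)$ such that Lemma 5.2 applies to all $f\ge\varepsilon m/2$.

*Blocks.* Let $q=\lceil(n/L)^{1/m}\rceil$, and pad the dimension with zeros to $Lq^m=(1+o(1))n$. Cut it into $L$ equal intervals, and write an index within an interval as $m$ digits. A block is then an array indexed by $[q]^\Gamma$, where $\Gamma=[\omega]\times[m]$. Each block contraction has direction $S\times[m]$ for some $s$-set $S\subseteq[\omega]$.

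Arrange the sorted blocks in groups of $w$, adding fewer than $w$ zero blocks. For $L$ and then $n$ large enough, these blocks have at most $(1+\delta)N$ entries in total.

*Target layouts.* Let $k$ be the least integer with $q^k\ge qp$, so that $q^k<q^2p$. Let $f=\omega m-k$. For large $n$ we have $L^\omega\le q$, and hence $p\le q^{1+m(\omega-\varepsilon)}$. It follows that $f>\varepsilon m-3\ge\varepsilon m/2$.

For each $S$, choose a layout $J_S$ of size $k$ with $f_1$ free modes inside $S\times[m]$ and $f_2$ free modes outside it. Take $f_1$ and $f_2$ as equal as the constraints $f_1+f_2=f$, $f_1\le sm$, and $f_2\le vm$ permit. Then
$$\min(f_1,f_2)=\min(\lfloor f/2\rfloor,\mu m)\ge\varepsilon m/5,\qquad \max(f_1,f_2)=\max(\lceil f/2\rceil,f-\mu m).$$
Since $q^{f+1}\le q^{\omega m}/p$ and $q^m=O(n)$, we have
$$q^{f_1}+q^{f_2}=O(W_0). \tag{5.1}$$

*Storage.* Fix any layout $J_0$ of size $k$. For each group of blocks and each $S$, add the check arrays of Theorem 4.2 for the pair $(J_0,J_S)$. Store every block and check array in layout $J_0$, dividing its $q^k$ pieces evenly among the processors. A processor receives between $q$ and $q^2$ pieces of each array, and at most $(1+1/q)q^k/p$. It stores at most
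$$(1+\delta D_0)(1+\delta)(1+1/q)\,N/p\le(1+\varepsilon/4)\,N/p$$
words.

*Communication.* By Theorem 4.2, each block contraction is a linear combination of contractions of arrays $\pi y$ in the same direction $S\times[m]$. There are $O(1)$ stored arrays $y$, and each takes part in at most $D$ such contractions.

The layout $\pi(J_0)$ differs from $J_S$ by an exchange of at most $\delta(k+h)\le2\delta\omega m\le\varepsilon m/10$ modes. So $\pi y$ has $f_1'$ free modes inside $S\times[m]$ and $f_2'$ outside it, where
$$f_1'+f_2'=f,\qquad |f_i'-f_i|\le\varepsilon m/10. \tag{5.2}$$
One piece uses $q^{f_2'}$ entries of $\mathcal B$ and contributes to $q^{f_1'}$ entries of $\mathcal C$. By (5.1), the number of entries that a processor touches is
$$O(q^{2+\varepsilon m/10}W_0)=O(n^{2/m+\varepsilon/10}W_0)=O(n^\varepsilon W_0).$$
As $W_0\ge1$, inequality (3.1) gives the stated cost.

*Products.* All pieces of one stored array are contracted in the same list of at most $D$ directions. By (5.2), $f_1',f_2'\ge\varepsilon m/10\ge\lambda f$, so Lemma 5.2 applies to these directions.

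Each processor applies that lemma to its pieces of each array, $r$ at a time. It handles the fewer than $r$ leftover pieces directly, with $Dq^f$ products each. Because it holds at least $q$ pieces of the array, the total is at most $1+D/r+O(1/q)$ products per stored word. For large $n$, this is at most
$$(1+\varepsilon/4)^2(1+o(1))\,N/p\le(1+\varepsilon)\,N/p$$
products per processor. $\square$

This does not conflict with [1], because the algorithm computes a different set of products from a slightly redundant input.

### 5.3. An Explicit Code for Few Processors

When $p$ is a small power of $n$, a code with coefficients $\pm1$ reduces the overhead from $n^\varepsilon$ to a constant. We make no claim about its number of products.

**Theorem 5.4.** Fix $w\ge1$ and let $p^{w+1}=o(n)$. There is a bilinear schedule in which each processor stores $(1+\mu/w+o(1))N/p$ words and $W=O(w\,n^M/p+n^\mu)$. The implied constant depends only on $\omega$.

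*Proof.* Let $L\to\infty$ slowly, and pad each of $L$ equal intervals to a multiple of $p^{w+1}$. This increases the dimension by a factor $1+o(1)$. Write an index within an interval as digits $d_0,\dots,d_w\in[p]$ and a remainder. Arrange the sorted blocks in groups $x_1,\dots,x_w$, completing the last group with zero blocks. Store each entry of $x_a$ on the processor named by digit $a$ of its first index.

For $2\le\ell\le\mu+1$, let $\theta_{a,\ell}$ exchange digit $a$ of index $1$ with digit $a$ of index $\ell$. Store $z_\ell=\sum_a\theta_{a,\ell}x_a$ according to digit $0$ of index $\ell$. This gives the stated storage, and
$$x_a=\theta_{a,\ell}z_\ell-\sum_{a'\ne a}\theta_{a,\ell}\theta_{a',\ell}\,x_{a'} .$$
Every array on the right is distributed according to a digit of index $\ell$.

In a block contraction, the large side has $M=\omega-\mu$ indices, so it contains some index $\ell\le\mu+1$. Use $x_a$ itself if $\ell=1$, and use the identity above otherwise. Processor $j$ then touches a large-side entry only if one of the $M(w+1)$ digits of that entry equals $j$. There are $O(w\,n^M/p)$ such entries, and the small side has $O(n^\mu)$ entries. Apply (3.1). $\square$

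### 5.4. Keeping the Large Side Stationary

To go below $n^M/p$, a processor must handle almost all of its own large-side entries locally. This requires only $\mu+1$ copies of $\mathcal A$, rather than $\binom\omega s$.

**Theorem 5.5.** Fix $\varepsilon>0$ and let $p=o(n)$. For large $n$ and a suitable assignment of owners, there is a $(\mu+1+\varepsilon)$-efficient schedule with $W=O(n^\mu)$.

*Proof.* Provisionally assign the large-side entry $S$ to processor $\min(S)\bmod p$. The number of $M$-multisets with a given minimum is $O(n^{M-1})$ and decreases with the minimum. Each processor therefore receives $N_M/p+O(n^{M-1})$ entries. Moving $O(n^{M-1})$ entries to or from each processor gives an allowed assignment.

The owner of $S$ stores $a_{S+U}$ for every $\mu$-multiset $U$ and evaluates all terms of (2.1) that involve $S$. Only the small side is communicated, so $W=O(n^\mu)$. The moved entries add $O(n^{\omega-1})=o(N/p)$ words and products per processor. It thus suffices to count for the provisional assignment.

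The minimum of an $M$-element submultiset of $i_1\le\dots\le i_\omega$ is one of $i_1,\dots,i_{\mu+1}$. Processor $j$ therefore needs this entry of $\mathcal A$ only if $i_\ell\equiv j \pmod p$ for some $\ell\le\mu+1$. Cut $[n]$ into a large constant number $L$ of nearly equal intervals. For each $\ell$ and each sorted block, the entries with $i_\ell\equiv j$ form a subarray of size $(1+o(1))(n/L)^\omega/p$. The storage is at most $(\mu+1)(1+O(1/L)+o(1))N/p$.

Suppose the intervals of a block are distinct. Its subarray is needed for the contractions whose large-side modes form an $M$-set with minimum $\ell$. These directions are distinct and of equal size, and all mode sizes tend to infinity. Lemma 5.1 gives $1+o(1)$ products per entry. The other blocks contribute $O(N/(Lp))$ entries, each needing $O(1)$ products. Taking $L$ large completes the proof. $\square$

## 6. Lower Bounds for Symmetric Tensor Contractions

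### 6.1. Decomposition of a Schedule

Identify linear forms in $\mathcal A$ with polynomials of degree $\omega$, by $a_K\leftrightarrow X^K$. The bilinear map (2.1) is then the tensor $T=\sum_{S,U}X^{S+U}\otimes b_U\otimes e_S$, where the $e_S$ are the unit vectors of the output space. Let $O_j$ be the set of large-side entries owned by processor $j$.

**Lemma 6.1.** Every schedule of cost $W$ yields a decomposition $T=\sum_jT_j$, with $T_j\in Z_j\otimes Y_j\otimes V_j$, that has the following properties.

1. $\dim Y_j\le W+\lceil N_v/p\rceil$ and $\dim V_j\le W+\lceil N_s/p\rceil$.
2. If the schedule is $\rho$-limited, then $\sum_j\dim Z_j\le\rho N+pW$.
3. There is a subspace $F_j\subseteq\operatorname{span}\{X^S:S\in O_j\}$, of codimension at most $W$, such that $X^UF_j\subseteq Z_j$ for every $\mu$-multiset $U$.

*Proof.* Differentiate every word at one input in the open set of Definition 3.1. If a step computes $x=\phi(x_1,x_2,\dots)$, then $\partial_Ax$ and $\partial_Bx$ are linear combinations of the corresponding derivatives of the arguments. Also,
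$$\partial_{AB}x=\sum_i\phi_i\,\partial_{AB}x_i+\sum_{i,i'}\phi_{ii'}\,\partial_Ax_i\otimes\partial_Bx_{i'},$$
where $\phi_i$ and $\phi_{ii'}$ are partial derivatives of $\phi$. Call the last sum the *new term* of the step.

Let $Y_j$ be the span of $\partial_Bx$ over the words held by processor $j$. It is spanned by the derivatives of the owned entries of $\mathcal B$ and of the received words, which bounds its dimension.

Let $Z_j$ be the smallest space such that $Z_j\otimes Y_j$ contains all new terms at $j$. It lies in the span of the $\partial_Ax$ at $j$, so $\dim Z_j\le z_j+W$. In a bilinear schedule, $\dim Z_j$ is also at most the number of products at $j$. This proves (2).

Initial words have $\partial_{AB}x=0$. By induction, every word $x$ at $j$ satisfies
$$\partial_{AB}x=\gamma(x)+\sum_{x'\text{ received earlier by }j}\lambda_{x,x'}\,\partial_{AB}x',\qquad\gamma(x)\in Z_j\otimes Y_j. \tag{6.1}$$
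The mixed derivative of the output is $T$. Substituting (6.1) backwards in time writes $T$ as a sum of terms $\gamma(x)\otimes c_x$, where $x$ is a sent word or an output and $c_x$ is a vector in the output space. Collecting these terms by processor defines $T_j$ and $V_j$ and proves (1).

For (3), suppose first that the large side is $\mathcal C$. For $\phi=\sum_{S\in O_j}\phi_SX^S$, we have
$$\sum_S\phi_S\,\partial_{AB}c_S=\sum_UX^U\phi\otimes b_U .$$
Requiring the coefficients of the received words in (6.1) to cancel imposes at most $W$ linear conditions on $\phi$. Under these conditions the sum lies in $Z_j\otimes Y_j$, so $X^U\phi\in Z_j$ for all $U$.

Suppose instead that the large side is $\mathcal B$. Regard $\phi$ as a direction in the input $\mathcal B$, supported on $O_j$. Require $\partial_Bx(\phi)=0$ for the at most $W$ words sent by $j$. By induction over the steps, $\partial_Bx(\phi)=0$ for every word on every other processor. Hence $T(\cdot,\phi,\cdot)=T_j(\cdot,\phi,\cdot)$. The left side equals $\sum_SX^S\phi\otimes e_S$, so $X^S\phi\in Z_j$ for all $S$. $\square$

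### 6.2. Horizontal Communication Lower Bounds

Our first bound shows that the familiar matrix-vector cost holds for any amount of storage.

**Theorem 6.2.** If $p\to\infty$ and $N/p\to\infty$, then every schedule has $W=\Omega(\min(n^\mu,n^{\omega/2}/\sqrt p))$.

*Proof.* The matrix $T(\mathcal A)=(a_{S+U})$ determines $\mathcal A$, and it is the sum of the matrices $T_j(\mathcal A)\in Y_j\otimes V_j$. Thus $N\le\sum_j\dim Y_j\dim V_j$. With $W'=W+1$, this gives
$$N/p\le W'^2+2W'N_M/p+N_MN_\mu/p^2 .$$
The last term is $o(N/p)$. So $W'=\Omega(\min(\sqrt{N/p},N/N_M))$, and both quantities in the minimum tend to infinity. $\square$

The next bound matches Theorem 5.5. We fix a monomial order, and use the fact that a space of polynomials of dimension $d$ has exactly $d$ distinct leading monomials.

**Theorem 6.3.** For every $\rho<\mu+1$ there are $c,p_0,n_0>0$ such that, for $n\ge n_0$ and $p_0\le p\le N_M$, every $\rho$-limited schedule has $W\ge c\,n^M/p$.

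*Proof.* Give an $M$-multiset $S$ the color $j$ if $X^S$ is a leading monomial of $F_j$. The sets $O_j$ are disjoint, so $S$ has at most one color. At most $pW$ multisets are uncolored. If $S$ has color $j$, then every $X^{S+U}$ is a leading monomial of $Z_j$. Hence
$$\sum_j\dim Z_j\ge\sum_{|K|=\omega}\#\{\text{colors on the $M$-element submultisets of }K\}. \tag{6.2}$$

Draw $i_1,\dots,i_\omega$ independently and uniformly from $[n]$. For an $M$-set $I\subseteq[\omega]$, let $i_I$ be the corresponding multiset. Each value of $i_I$ has probability at most $M!/n^M$. So the probability that some $i_I$ is uncolored is $O(pW/n^M)$. The probability $\pi_j$ that a given $i_I$ has color $j$ is $O(1/p)$, and $\sum_j\pi_j\le1$.

Let $\mathcal F$ be a family of $d$ such sets $I$ with empty intersection, so that $2\le d\le D_0=\binom\omega s$. Every position lies in at most $d-1$ members of $\mathcal F$. By Lemma A.1, the probability that all $i_I$ with $I\in\mathcal F$ have the same color is at most
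$$\sum_j\pi_j^{d/(d-1)}=O(p^{-1/D_0}).$$
There are $O(1)$ families $\mathcal F$.

If none of these events occurs, then every $i_I$ is colored and the sets $I$ of each color share a position. At least $\mu+1$ colors must then occur. Otherwise some $\mu$ positions would meet every $M$-set, whereas their complement is an $M$-set.

Each $K$ is drawn with probability at most $\omega!/n^\omega$. Therefore (6.2) and Lemma 6.1(2) give
$$\rho N+pW\ge(\mu+1)N\Big(1-O\big(1/n+p^{-1/D_0}+pW/n^M\big)\Big).$$
For large $n$ and $p$, this forces $pW/n^M$ to be bounded below by a positive constant. $\square$

Together with Theorem 5.4, this gives the exact order $\Theta(n^M/p)$ for the optimal cost when $s\ne v$, the storage ratio $\rho\in(1,\mu+1)$ is fixed, and $p_0\le p\le n^{c'}$ for some $c'=c'(\rho,\mu)>0$.

Our last bound shows that the overhead must grow as the redundancy tends to zero. At $\varepsilon=0$ it gives the bound of [1] for arbitrary schedules.

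**Theorem 6.4.** Let $0\le\varepsilon\le1/2$ and $p\le N$. If a schedule stores at most $(1+\varepsilon)N$ words, then
$$W+\lceil N_M/p\rceil=\Omega\Big(\frac{n^M}p\,\min(p,1/\varepsilon)^{\mu/\omega}\Big),$$
with a constant that depends only on $\omega$.

*Proof.* Let $G$ consist of the $g=\max(1,\lceil2\varepsilon p\rceil)$ processors with the most storage. Put $\theta=g/p$, so that $2\varepsilon\le\theta\le3\max(\varepsilon,1/p)$. The other processors store at most $(1-\theta)(1+\varepsilon)N\le(1-\theta/2)N$ words.

If $W\ge N/(4p)$, then $W\ge(N/p)^{M/\omega}/4$ and we are done. Otherwise, let $\mathcal N$ be the common kernel of $\partial_Ax$ over the words stored outside $G$ and the words sent from $G$. Its dimension is at least $\theta N/2-gW\ge\theta N/4$. By induction over the steps, $\partial_Ax$ vanishes on $\mathcal N$ for every word held outside $G$. Hence $T(\mathcal A)=\sum_{j\in G}T_j(\mathcal A)$ for $\mathcal A\in\mathcal N$.

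It follows that the vectors $(a_{S+U})_{|S|=M}$, for $\mathcal A\in\mathcal N$ and $|U|=\mu$, lie in one space of dimension at most $g(W+\lceil N_M/p\rceil)$. If $\mathcal A$ has leading index $K$ and $U\subseteq K$, then the corresponding vector has leading index $K-U$. The space $\mathcal N$ has at least $\theta N/4$ leading indices, so Lemma A.2 gives
$$\theta p\,(W+\lceil N_M/p\rceil)\ge(\theta N/4)^{M/\omega}.$$
Dividing by $\theta p$ proves the claim. $\square$

### 6.3. The Trade-off Between Storage and Communication

Let $W^*(\rho)$ be the least cost of a schedule that stores at most $\rho N$ words.

**Theorem 6.5.** Fix $s,v\ge1$, $\rho\ge1$, and $0<\beta<\omega$. Let $p=\lceil n^\beta\rceil$ and $n\to\infty$.

1. $W^*(1)=\Theta(n^M/p^{M/\omega})$.
2. If $\beta\ge M-\mu$ and $\rho>1$, then $W^*(\rho)=n^{\omega/2+o(1)}/\sqrt p$.
3. If $\beta<M-\mu$ and $1<\rho<\mu+1$, then $W^*(\rho)=n^{M+o(1)}/p$.
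4. If $s\ne v$, $\beta<1$, and $\rho>\mu+1$, then $W^*(\rho)=\Theta(n^\mu)$.

Statements (2)–(4) also hold for bilinear schedules with at most $\rho N$ products, with or without the limit on storage.

*Proof.* We have $n^M/p\le n^{\omega/2}/\sqrt p$ exactly when $p\ge n^{M-\mu}$. This is also the condition for $n^{\omega/2}/\sqrt p\le n^\mu$. Since $\varepsilon$ in Theorem 5.3 is arbitrary, statement (2) follows from Theorems 5.3 and 6.2, and statement (3) from Theorems 5.3 and 6.3. Statement (4) follows from Theorems 5.5 and 6.2. All these upper bounds limit both storage and products, and the lower bounds need at most one of the two limits.

The lower bound in (1) is Theorem 6.4 with $\varepsilon=0$, because $\lceil N_M/p\rceil=o(n^M/p^{M/\omega})$. For the upper bound, cut $[n]$ into $\lceil p^{1/\omega}\rceil$ nearly equal intervals. List the $N$ distinct entries of $\mathcal A$ by sorted blocks, and divide the list into $p$ nearly equal runs. Each sorted block has $\Theta(n^\omega/p)$ distinct entries, so each run meets $O(1)$ blocks. It therefore touches $O(n^M/p^{M/\omega})$ entries of $\mathcal B$ and $\mathcal C$, and (3.1) applies. $\square$

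## 7. Conclusion

For the contractions studied here, the penalty found in [1] has two parts. The excess over $n^M/p+n^{\omega/2}/\sqrt p$ is removed, up to a factor $n^{o(1)}$, by any fixed positive fraction of redundancy. The term $n^M/p$ cannot be removed until both the storage and, for bilinear algorithms, the number of products reach about $(\mu+1)N$.

Some cases remain open. We have not settled the boundary ratio $\rho=\mu+1$, or the location of the upper threshold when $n\le p\ll n^{M-\mu}$. We also do not treat matrix-matrix-like contractions, or symmetrized outer products, where the largest tensor is an output.

Theorem 5.3 is an asymptotic result. The group size produced by Lemma 4.1 is doubly exponential in a power of $1/\delta$. The number of additions per processor is $O(N/p)$ with a correspondingly large constant, and we have not analyzed numerical stability. Smaller solutions of (4.1) would improve these constants directly.

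## Appendix I: Volumetric Inequalities

We use the following case of Finner's inequality [15].

**Lemma A.1.** Let $i_1,\dots,i_\omega$ be independent random variables. Let $\mathcal F$ be a family of subsets of $[\omega]$ in which each position occurs at most $d$ times. If each event $E_I$ depends only on the variables indexed by $I$, then
$$\Pr\Big(\bigcap_{I\in\mathcal F}E_I\Big)\le\prod_{I\in\mathcal F}\Pr(E_I)^{1/d}.$$

It implies the form of the Loomis–Whitney inequality [16] that is used in [1].

**Lemma A.2.** A set $\mathcal K$ of $\omega$-element multisets on $[n]$ has at least $|\mathcal K|^{M/\omega}$ distinct $M$-element submultisets.

*Proof.* Write multisets as sorted tuples, and let $\mathcal S$ be the set of these submultisets. Apply Lemma A.1 to uniform indices and to all $M$-sets $I\subseteq[\omega]$. Let $E_I$ be the event that the subtuple indexed by $I$ is a sorted tuple in $\mathcal S$, and take $d=\binom{\omega-1}{M-1}$. Since $\binom\omega M/d=\omega/M$, we obtain $|\mathcal K|/n^\omega\le(|\mathcal S|/n^M)^{\omega/M}$. $\square$
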